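# Exact Heisenberg limit of parallel quantum metrology with unknown noise parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Entangled probes can estimate a parameter of a noisy channel with an error of order $1/n$ from $n$ uses. We determine the best constant in this law when the noise has unknown parameters and the error bar must hold at a prescribed confidence level. We assume a finite-dimensional smooth model, constant-rank conditions, and noiseless ancillas. For parallel protocols, the locally shortest fixed-length error bar and the locally optimal truncated mean squared error are given by an explicit limit model, a superposition of coherent states on which a two-step nilpotent group acts. They equal the values predicted by the Fisher information, with the corrections known from noiseless phase estimation, if and only if an optimal code satisfies a second-order error-correction condition. Under that condition, which holds for known noise and for unknown error rates, no adaptive protocol does better. Without it, the constant $\pi$ of the noiseless theory increases, in one example to a zero of a Bessel function. In that example adaptive protocols strictly improve the leading constant but cannot restore $\pi$.

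## I. Introduction

The result of a precision measurement is an estimate together with an error bar. In quantum metrology, entanglement can reduce the error bar after $n$ uses of a channel from order $1/\sqrt n$ to order $1/n$, the Heisenberg limit (HL). Sugiyama [1] pointed out that the usual benchmarks guarantee no error bar, and constructed an exact confidence interval that can show the HL scaling. When the noise parameters are uncertain, the interval of Ref. [1] does not shrink to zero. Estimating them together with the signal was left there as an open problem.

The quantum Fisher information of noisy channels is now well understood. It grows as $n^2$ exactly when the signal Hamiltonian lies outside the Kraus span [2], and its leading coefficient is the same for parallel and adaptive protocols [3]. Criteria and codes for Markovian dynamics with nuisance parameters or uncertain noise have appeared recently [4,5]; see also Ref. [6].

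Two difficulties separate the Fisher information from the best guaranteed precision. First, it does not give the attainable constant at the HL. Even without noise, the root mean squared error is $\pi$ times the Cramér–Rao value [7,8]. Second, some noise parameters can be learned only to order $1/\sqrt n$. The square of this uncertainty is as large as the error bar, so a first-order analysis can miss a leading contribution.

In this paper we develop an asymptotic theory that includes both effects. Section II gives the setting and the regularity assumptions, which are in force throughout. Section III identifies the limit model and shows that it gives the exact constants for parallel protocols. Section IV decides when the Fisher information predicts these constants, derives an eigenvalue formula for a class of models where it does not, and treats a Ramsey interferometer. Section V gives a model in which adaptivity improves the leading constant, and Sec. VI is a summary. The proofs are in the Appendices.

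## II. Preliminaries

### A. Procedures and assumptions

Let $\kappa_\theta(\rho)=\sum_{i=1}^rK_i(\theta)\rho K_i(\theta)^\dagger$ be a channel from $\mathbb C^d$ to $\mathbb C^{d'}$. The parameter $\theta=(\phi,\eta)$ consists of a real signal $\phi$ and finitely many unknown real noise parameters $\eta_j$. The case of known noise, with no $\eta$, is included.

A *parallel protocol* prepares $n$ probes and a noiseless ancilla in any joint state, applies $\kappa_\theta$ to every probe, and performs any joint measurement. Its outcome is an estimate $\hat\phi$. An *adaptive protocol* uses the channel $n$ times in sequence, with arbitrary quantum operations and memory in between.

Define the isometry and the Hamiltonians
$$
V_\theta=\sum_iK_i(\theta)\otimes|i\rangle,\qquad H_\phi=iV_\theta^\dagger\partial_\phi V_\theta,\qquad H_{\eta_j}=iV_\theta^\dagger\partial_{\eta_j}V_\theta .
$$
The Kraus span enlarged by the nuisance Hamiltonians is the real vector space
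$$
\mathcal S(\theta)=\{V_\theta^\dagger(1\otimes T)V_\theta:T=T^\dagger\}+\operatorname{span}_{\mathbb R}\{H_{\eta_j}\}.
$$
We work near an interior point $\theta_0$ and make four assumptions.

- **A1.** The $K_i$ are smooth near $\theta_0$ and linearly independent at $\theta_0$.
- **A2.** The derivative of $\theta\mapsto\kappa_\theta$ is injective at $\theta_0$.
- **A3.** The dimension of $\mathcal S(\theta)$ is constant near $\theta_0$.
- **A4.** $H_\phi\notin\mathcal S(\theta_0)$.

Assumption A4 is the Heisenberg condition. The Kraus rank and $\dim\mathcal S$ are locally constant on a dense open set, since ranks are lower semicontinuous. From now on $V_0$, $H_\phi$ and $\mathcal S$ refer to $\theta_0$, and $\|\cdot\|$ is the operator norm for matrices.

### B. Confidence intervals and risks

Let $U_n$ be balls centered at $\theta_0$ whose radii $r_n$ satisfy $r_n\to0$ and $\sqrt n\,r_n\to\infty$. They may shrink arbitrarily slowly. For $0<\epsilon<1$, let $\delta_n(\epsilon)$ be the infimum of those $\delta$ for which some parallel protocol satisfies
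$$
\mathbb P_\theta\big[\,|\hat\phi-\phi|\le\delta\,\big]\ge1-\epsilon\quad\text{for all }\theta\in U_n. \tag{1}
$$
The coverage in Eq. (1) is required exactly, at finite $n$.

A *loss* is a continuous real function $G$ on the one-point compactification $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$. Its minimax risk is
$$
R_n(G)=\inf_{\text{parallel}}\ \sup_{\theta\in U_n}\mathbb E_\theta\,G\big(n(\hat\phi-\phi)\big).
$$
The mean squared error is treated through the truncations $G_j(x)=\min\{x^2,j\}$. A superscript "ad" marks the same quantities for adaptive protocols, and we put
$$
w_\epsilon^{\rm ad}=\liminf_n n\delta^{\rm ad}_n(\epsilon),\qquad v^{\rm ad}=\lim_j\liminf_nR_n^{\rm ad}(G_j).
$$

### C. Standard benchmarks

By duality of the trace and operator norms,
$$
\Delta:=2\min_{S\in\mathcal S}\|H_\phi-S\|=\max\big\{\operatorname{Tr}(\rho_+-\rho_-)H_\phi:\ \rho_+-\rho_-\perp\mathcal S\big\}, \tag{2}
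$$
where $\rho_\pm$ are density matrices. A maximizing pair describes an optimal error-correcting code. For known noise the optimal quantum Fisher information is $(\Delta^2+o(1))n^2$ [2,3]. For unknown $\eta$, Eq. (2) is the value for the least favorable one-parameter submodel. We fix $H_*\in H_\phi+\mathcal S$ with $\|H_*\|=\Delta/2$.

Let $\Lambda(c)$ be the largest eigenvalue of the kernel $\sin c(s-t)/[\pi(s-t)]$ on $[-1,1]$. It is simple, has an analytic eigenfunction, and increases continuously and strictly from 0 to 1 with $c$ [9]. Define $c_\epsilon$ by $\Lambda(c_\epsilon)=1-\epsilon$. For a noiseless phase shift, the best error bar and the best root mean squared error are asymptotically [7,8]
$$
\frac{2c_\epsilon}{n\Delta}\qquad\text{and}\qquad\frac{\pi}{n\Delta}. \tag{3}
$$
Equations (2) and (3) together give the natural prediction for noisy channels.

The closest earlier work is that of Imai and Hayashi [7], who described the limit distributions of noiseless phase estimation. Minimax constants for several unitary parameters are studied in Ref. [10], and global HL scaling for noisy qubits in Ref. [11]. For independent copies of a state, the limit model is given by quantum local asymptotic normality [12]. To our knowledge, no limit model has been given for noisy channels with parameters at both rates $1/n$ and $1/\sqrt n$.

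## III. Results

The directions that can be resolved only at the rate $1/\sqrt n$ form the real vector space
$$
\mathcal L=\Big\{L=\sum_ju_j\partial_{\eta_j}V_0+i(1\otimes T)V_0:\ u_j\in\mathbb R,\ T=T^\dagger,\ V_0^\dagger L=0\Big\}.
$$
The directions resolved at the rate $1/n$ form $\mathcal F=\mathcal S\oplus\mathbb RH_\phi$. On $\mathcal N=\mathcal L\times\mathcal F$ define
$$
(L,H)(L',H')=(L+L',\,H+H'+\operatorname{Im}L^\dagger L'), \tag{4}
$$
where $\operatorname{Im}A=(A-A^\dagger)/2i$. For $g=(L,H)$, let $\ell(g)$ be the coefficient of $H_\phi$ in $H$. Lemma 1 shows that $\mathcal N$ is a group, nilpotent of step at most two, and that $\ell$ is a homomorphism to $\mathbb R$.

Let $\mu$ be a probability measure on the density matrices of one probe. The *limit model* is the family of unit vectors
$$
\Psi_g(\rho)=e^{-i\operatorname{Tr}\rho H}\,\big|L\sqrt\rho\,\big\rangle\qquad\text{in }L^2(\mu)\otimes\text{Fock space},
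$$
where $|L\sqrt\rho\rangle$ is the coherent state whose amplitudes are the entries of $L\sqrt\rho$. With $Q(g)=\frac12L^\dagger L+iH$, its inner products are
$$
\langle\Psi_g|\Psi_{g'}\rangle=\int e^{-\operatorname{Tr}\rho\,Q(g^{-1}g')}\,\mu(d\rho). \tag{5}
$$
Only these inner products matter below.

For a POVM $M$ on $\bar{\mathbb R}$, write $M(G)=\int G\,dM$. We call $M$ *covariant* if
$$
\langle\Psi_{zg}|M(G)|\Psi_{zg'}\rangle=\langle\Psi_g|M\big(G(\cdot+\ell(z))\big)|\Psi_{g'}\rangle \tag{6}
$$
for all $z,g,g'$ and $G$. Its *error law* is the distribution of its outcome in the state $\Psi_e$, where $e=(0,0)$. Let $\mathcal P$ be the set of error laws of all pairs $(\mu,M)$ with $M$ covariant.

**Theorem 1.** *Assume A1–A4. The set $\mathcal P$ is weakly compact, and for every loss $G$,*
$$
\lim_nR_n(G)=\min_{P\in\mathcal P}\int G\,dP. \tag{7}
$$
*Moreover, for $0<\epsilon<1$ and every sequence $\epsilon_n\to\epsilon$,*
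$$
\lim_nn\delta_n(\epsilon_n)=w_\epsilon:=\min\{w:\ P([-w,w])\ge1-\epsilon\text{ for some }P\in\mathcal P\}<\infty,
$$
$$
\lim_j\lim_nR_n(G_j)=v:=\min_{P\in\mathcal P}\int x^2\,dP .
$$

The optimization over $n$-probe entangled states is thus replaced by the choice of a measure on single-probe states. Only the Kraus operators and their first derivatives at $\theta_0$ enter.

The limit model also shows how unknown noise acts. The signal is read from interference between different values of $\rho$. Each value is accompanied by a coherent state with an unknown displacement. If the size of that displacement depends on $\rho$, it carries which-path information that cannot be fully erased.

We outline the proof, which is given in Appendices A and B. The isometries $(1\otimes U)V_\theta$ form a manifold, and the environment unitary $U$ is treated as one more unknown parameter. After rescaling, this manifold converges to $\mathcal N$. The de Finetti theorem then gives Eq. (5), and averaging over $\mathcal N$ gives the lower bound. For the upper bound, a small fraction of the probes locates the isometry, and the output of the others is mapped onto the limit model. A known reduction [13] removes the need to access the environment.

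Theorem 1 also gives intervals on a large parameter set. Suppose that $\theta\mapsto\kappa_\theta$ is continuous and injective on a compact set $\Theta$. Process tomography with $\lceil n^{3/4}\rceil$ probes locates the channel within distance $n^{-1/4}$. By Hoeffding's inequality it fails with probability at most $1/n$ for large $n$, uniformly in $\theta$. Use the remaining probes in a nearly optimal parallel protocol for the compatible parameters, at level $\epsilon-1/n$. This two-stage interval has coverage at least $1-\epsilon$ on all of $\Theta$. At every point satisfying A1–A4, its half-width is at most $(w_\epsilon+o(1))/n$ with probability tending to one.

## IV. Analysis

### A. Relation to the Fisher information

Let $\Delta_2\le\Delta$ be given by Eq. (2) with $\mathcal S$ replaced by
$$
\mathcal S_2=\mathcal S+\operatorname{span}_{\mathbb R}\{L^\dagger L:L\in\mathcal L\}.
$$
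Both numbers are values of semidefinite programs. The equality $\Delta_2=\Delta$ says that some optimal code also satisfies $\operatorname{Tr}(\rho_+-\rho_-)L^\dagger L=0$ for all $L\in\mathcal L$. This is an error-correction condition of second order in the unknown noise parameters.

**Theorem 2.** *Assume A1–A4, and let $0<\epsilon<1$.*

*(i) With the convention $1/0=\infty$,*
$$
\frac{2c_\epsilon}{\Delta}\le w^{\rm ad}_\epsilon\le w_\epsilon\le\frac{2c_\epsilon}{\Delta_2},\qquad
\frac{\pi^2}{\Delta^2}\le v^{\rm ad}\le v\le\frac{\pi^2}{\Delta_2^2}.
$$

*(ii) Each of the equalities $w_\epsilon=2c_\epsilon/\Delta$ and $v=\pi^2/\Delta^2$ holds if and only if $\Delta_2=\Delta$.*

*(iii) If $L^\dagger L\in\mathcal F\setminus\mathcal S$ for some $L\in\mathcal L$, then $w^{\rm ad}_\epsilon>2c_\epsilon/\Delta$ and $v^{\rm ad}>\pi^2/\Delta^2$.*

The proof is in Appendix C. Suppose that every $\partial_{\eta_j}K_i$ is a linear combination of the Kraus operators. This covers known noise, and unknown probabilities of known unitary errors. Then every $L\in\mathcal L$ has the form $(1\otimes A)V_0$, so $L^\dagger L\in\mathcal S$ and $\Delta_2=\Delta$. For these models Eq. (3) is the exact limit over all adaptive protocols, and parallel protocols attain it.

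### B. An eigenvalue formula

In the following class of models the extra error can be computed.

**Theorem 3.** *Assume A1–A4. Suppose that $\mathcal L=\operatorname{span}_{\mathbb R}\{L_1,\dots,L_k\}\oplus\mathcal L'$, where*
$$
L_i^\dagger L_j=\delta_{ij}(a_j+b_jH_*),\qquad b_j\ne0 .
$$
*Suppose also that some maximizing pair in Eq. (2) satisfies $\operatorname{Tr}\rho_\pm L_j^\dagger L'=0$ and $\operatorname{Tr}(\rho_+-\rho_-)L'^\dagger L'=0$ for all $j$ and all $L'\in\mathcal L'$. Then $v$ is the lowest Dirichlet eigenvalue of*
$$
-\frac{d^2}{dp^2}+W(p),\qquad W(p)=\frac18\sum_{j=1}^k\frac{b_j^2}{(a_j+b_jp)^2},\qquad |p|<\frac\Delta2. \tag{8}
$$

The eigenvalue is the minimum of $\int(f'^2+Wf^2)\,dp$ over normalized real $f\in H^1_0$. The factor $\pi$ in Eq. (3) comes from a free particle in a box, and each slow direction $L_j$ adds an inverse-square potential. The proof is in Appendix D.

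### C. Example: Ramsey interferometer

Each atom acquires a phase $\phi$ and suffers a bit flip with unknown probability $0<q<1/2$. Unknown misalignments $\eta_1$ and $\eta_2$ act before and after the noise. With $R_a(t)=e^{-it\sigma_a/2}$,
$$
V_\theta=\big(R_y(\eta_2)\otimes1\big)\big(\sqrt{1-q}\;1\otimes|0\rangle+\sqrt q\;\sigma_x\otimes|1\rangle\big)R_y(\eta_1)R_z(\phi).
$$
We work at $\phi=\eta_1=\eta_2=0$. Here $\Delta=1$, whether or not the two angles are known. If they are known, Theorem 2 gives $v=v^{\rm ad}=\pi^2$.

If they are unknown, Appendix D shows that Theorem 3 applies. After a shift of $p$, the constant $v$ is the lowest Dirichlet eigenvalue of
$$
-\frac{d^2}{dp^2}+\frac1{8p^2}+\frac1{8(1-p)^2}\qquad\text{on }(0,1),
$$
and $\pi^2+1\le v\le12$. Theorem 2(iii) also applies. Hence no adaptive protocol recovers the error bar of the calibrated interferometer, at any confidence level.

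## V. Discussion

### A. Adaptive versus parallel protocols

Consider a two-arm interferometer in which one arm has an unknown mode mismatch:
$$
V_\theta|0\rangle=|0\rangle,\qquad V_\theta|1\rangle=e^{-i\phi}\big(\cos\eta\,|1\rangle+\sin\eta\,|2\rangle\big). \tag{9}
$$
The input is a qubit, the output is a qutrit, and $r=1$. At $\theta_0=0$, assumptions A1–A4 hold with $\mathcal S=\mathbb R1$, $H_\phi=|1\rangle\langle1|$, $\Delta=1$ and $\mathcal L=\mathbb R|2\rangle\langle1|$.

**Theorem 4.** *For the model (9),*
$$
\pi^2<v^{\rm ad}<v=j_{\alpha,1}^2,\qquad\alpha=\sqrt{3/8},
$$
*where $j_{\alpha,1}\approx3.30$ is the first positive zero of the Bessel function $J_\alpha$. The second inequality also holds with $\limsup$ in the definition of $v^{\rm ad}$.*

The asymptotic equivalence of parallel and adaptive protocols for the single-parameter Fisher information [3] therefore does not extend to the attainable error with a nuisance parameter. The mechanism is as follows. The photons in the second arm build up a random walk conjugate to $\eta$, and its endpoint partly reveals how many photons there were. An adaptive protocol can stop the walk coherently, by a rule that depends on its position, so that the endpoint reveals less. The proof is in Appendix E.

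### B. Limits of the results

We have not determined the adaptive constants when $\Delta_2<\Delta$. Theorems 2 and 4 only bound them. Points where the Kraus rank or $\dim\mathcal S$ changes are not covered. The optimality statements concern error bars of fixed length on $U_n$, and not the expected length of data-dependent intervals. We make no claim about efficient implementation or about the speed of convergence in $n$.

## VI. Summary

Under A1–A4, we found the limit model of parallel quantum metrology at the Heisenberg limit with unknown noise parameters. It gives the shortest guaranteed error bar and the optimal truncated mean squared error to leading order. The prediction based on the Fisher information is correct for parallel protocols exactly when $\Delta_2=\Delta$, and adaptivity then gives no gain. Otherwise unknown noise has a cost that the Fisher information does not show. In the model (9), adaptivity removes part of this cost but not all of it.

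## Appendix A: Local geometry

Let $\mathcal M=\{(1\otimes U)V_\theta\}$, where $U\in\mathrm U(r)$ and $\theta$ lies in a small closed ball around $\theta_0$. By A1 and A2, the map $(\theta,U)\mapsto(1\otimes U)V_\theta$ is an injective immersion. Hence $\mathcal M$ is a compact embedded manifold with boundary, and $\phi$ is a smooth function on it.

For any two isometries define
$$
g_n(V,V')=\big(\sqrt n\,(V'-V),\ -n\operatorname{Im}V^\dagger V'\big).
$$
Equation (4) is a group law on all pairs of a matrix $L$ and a Hermitian matrix $H$. We have the identities
$$
(V'-V)^\dagger(V'-V)=2-V^\dagger V'-V'^\dagger V,
$$
$$
1-V'^\dagger V''=(1-V'^\dagger V)+(1-V^\dagger V'')-(V'-V)^\dagger(V''-V).
$$
They give
$$
V^\dagger V'=1-\tfrac1nQ\big(g_n(V,V')\big),\qquad g_n(V,V'')=g_n(V,V')\,g_n(V',V''), \tag{10}
$$
$$
\|1-V'^\dagger V''\|\le2\|1-V^\dagger V'\|+2\|1-V^\dagger V''\|. \tag{11}
$$
The next lemma is a nilpotent approximation of the kind used in subelliptic analysis [14].

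**Lemma 1.** *Let $V_n\in\mathcal M$ converge to $V_0$.*

*(a) If $V_n'\in\mathcal M$ and $g_n(V_n,V_n')\to g$, then $g\in\mathcal N$ and $n[\phi(V_n')-\phi(V_n)]\to\ell(g)$.*

*(b) Every $g\in\mathcal N$ is such a limit.*

*(c) $\mathcal N$ is a group and $\ell$ is a homomorphism. In particular, $\operatorname{Im}L^\dagger L'\in\mathcal S$ for $L,L'\in\mathcal L$.*

*Proof.* The one-form $\beta=iV^\dagger dV$ on $\mathcal M$ has image $\mathcal S(\theta)+\mathbb RH_\phi(\theta)$. By A3, assumption A4 persists near $\theta_0$. So near $V_0$ the form $\beta$ has constant rank, and $d\phi$ vanishes on its kernel. At $V_0$ the kernel is $\mathcal L$, the image is $\mathcal F$, and $d\phi=\ell(0,\beta)$.

Choose smooth vector fields $X_u$ and $Y_s$, linear in vectors $u$ and $s$, that parametrize $\ker\beta$ and a complement. Starting at $V$, follow $X_u$ for unit time and then $Y_s$ for unit time, and call the endpoint $V'$. Then $(u,s)$ are coordinates around $V$, uniformly for $V$ near $V_0$.

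Along the first curve $\gamma$, the function $\phi$ is constant and $\gamma^\dagger\dot\gamma=0$. Differentiation shows that $\gamma^\dagger\ddot\gamma=-\dot\gamma^\dagger\dot\gamma$ is Hermitian. Taylor's theorem therefore gives
$$
\begin{aligned}
V'-V&=X_u(V)+O(|u|^2+|s|),\\
-\operatorname{Im}V^\dagger V'&=\beta(Y_s(V))+O(|u|^3+|u||s|+|s|^2),\\
\phi(V')-\phi(V)&=d\phi(Y_s(V))+O(|u||s|+|s|^2).
\end{aligned}
$$
Taking $u=u_0/\sqrt n$ and $s=s_0/n$ proves (b).

In (a) we have $|u|+|s|=O(n^{-1/2})$. Since $s\mapsto\beta(Y_s)$ is injective, the second line improves this to $s=O(1/n)$. The three expansions now prove (a).

For (c), use (b) to choose $g_n(V_0,V_n')\to g$ and $g_n(V_n',V_n'')\to g'$, and apply Eq. (10) and (a). ∎

## Appendix B: Proof of Theorem 1

### 1. Two tools

The first tool is the local-test theorem of Chen, Girardi, Oufkir, Yu and Zhang [13]. We include a short proof.

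**Lemma 2.** *Consider a parallel protocol that also measures the environments. There is a parallel protocol for the channel alone whose outcome law is the Haar average, over $U\in\mathrm U(r)$, of the first protocol's law on $(1\otimes U)V$.*

*Proof.* Take the input $\psi$ to be pure. The output inner products $\langle\psi|(V^\dagger V')^{\otimes n}|\psi\rangle$ depend only on the permutation average of its marginal on the probes. Up to a fixed isometry on the span of the outputs, we may replace $\psi$ by the symmetric purification of this average.

With $\mathcal H=\mathbb C^{d'}\otimes\mathbb C^d$, the output then lies in
$$
\operatorname{Sym}^n(\mathcal H\otimes\mathbb C^r)=\bigoplus_\lambda\mathcal Q_\lambda(\mathcal H)\otimes\mathcal Q_\lambda(\mathbb C^r),
$$
where the $\mathcal Q_\lambda$ are the irreducible unitary-group modules. By Schur's lemma, averaging the POVM over $U^{\otimes n}$ brings it to the form $\bigoplus_\lambda M_\lambda\otimes1$. Measuring $\lambda$ and then $M_\lambda$ in the Schur–Weyl decomposition of $\mathcal H^{\otimes n}$ gives the same probabilities. ∎

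The second tool locates an isometry at the two rates. Estimates of this kind appear in Ref. [15]. The proof below uses Hua's Poisson kernel [16] and covers all dimensions.

**Lemma 3.** *For every $\zeta>0$ there is $R$ with the following property. For all large $m$, a parallel protocol with $m$ uses of an unknown isometry $V:\mathbb C^d\to\mathbb C^\nu$ returns an isometry $\hat V$ such that $\min_{\vartheta}\|1-e^{i\vartheta}V^\dagger\hat V\|\le R/m$ with probability at least $1-\zeta$.*

*Proof.* For $0<t<1$, expand $F(Z)=\det(1-tZ)^{-\nu}=\sum_kF_k(Z)$ in homogeneous parts. Write $\|F\|_2$ for the $L^2$ norm of $F(\hat V^\dagger V)$ under Haar measure on $\hat V$. Each $F_k$ is invariant under conjugation, so $F_k(Z)=\operatorname{Tr}D_kZ^{\otimes k}$, where $D_k$ is a function of the Young label $\lambda$.

Let $|\hat V\rangle\!\rangle$ be the vectorization of $\hat V$, and put $E_k=\int(|\hat V\rangle\!\rangle\langle\!\langle\hat V|)^{\otimes k}d\hat V$. This operator commutes with $\mathrm U(\nu)\times\mathrm U(d)$. It is thus a scalar on each block of $\operatorname{Sym}^k(\mathbb C^\nu\otimes\mathbb C^d)$, and the scalar is positive because $|\hat V\rangle\!\rangle^{\otimes k}$ has a component in every block. Both $D_k$ and $E_k$ can therefore be applied on the ancilla alone.

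Use the normalized input $E_k^{1/2}D_k|1\rangle\!\rangle^{\otimes k}$ and the POVM with vectors $E_k^{-1/2}|\hat V\rangle\!\rangle^{\otimes k}$. The outcome density is $|F_k(\hat V^\dagger V)|^2/\|F_k\|_2^2$. Draw $k$ with probability $\|F_k\|_2^2/\|F\|_2^2$. Up to a uniformly random global phase, $\hat V$ then has density $|F(Z)|^2/\|F\|_2^2$, where $Z=V^\dagger\hat V$.

To compute this law, let $V$ be the first $d$ columns of the identity. A Haar unitary is $(1-A)(1+A)^{-1}$, where the anti-Hermitian matrix $A$ has density proportional to $|\det(1+A)|^{-2\nu}$ [16]. Write
$$
A=\begin{pmatrix}A_1&-B^\dagger\\B&A_2\end{pmatrix},\quad \xi=(1+A_2)^{-1}B,\quad iJ=A_1-\xi^\dagger A_2\xi,\quad C=\xi^\dagger\xi+iJ .
$$
The Schur complement formula gives $Z=(1-C)(1+C)^{-1}$ and $\det(1+A)=\det(1+A_2)\det(1+C)$. The Jacobian of the substitution depends only on $A_2$. Under Haar measure, $(\xi,J)$ thus has density proportional to $|\det(1+C)|^{-2\nu}$.

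Put $\tau=(1-t)/(1+t)$. Since $1-tZ=(1+t)(\tau+C)(1+C)^{-1}$, the weight $|F|^2$ changes this density to a multiple of $|\det(\tau+C)|^{-2\nu}$. Rescaling $\xi$ by $\sqrt\tau$ and $J$ by $\tau$ shows that the law of $C/\tau$ does not depend on $\tau$. It also shows that $\|F\|_2^2=(1-t^2)^{-d\nu}$. Hence $k$ has mean $d\nu t^2/(1-t^2)\le d\nu/4\tau$.

Take $\tau=d\nu/(\zeta m)$, and return an arbitrary isometry if $k>m$. This happens with probability at most $\zeta/4$. The bound $\|1-Z\|\le2\|C\|$ completes the proof. ∎

### 2. Lower bound

For each $g\in\mathcal N$ choose $V_{n,g}\in\mathcal M$ with $g_n(V_0,V_{n,g})\to g$. Its parameter is within $O(n^{-1/2})$ of $\theta_0$, so it eventually lies in $U_n$. Take any sequence of protocols, parallel or adaptive. Let $\psi_{n,g}$ be the purified final state for $V_{n,g}$, and let $M_n$ be the POVM of $n(\hat\phi-\phi(V_0))$.

We use Hunt–Stein averaging. Let $\operatorname{Lim}$ be the limit along a free ultrafilter, which may be supported on any prescribed subsequence. A nilpotent group is amenable as a discrete group, so $\mathcal N$ has a two-sided invariant mean. Define
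$$
m_G(g,g')=\operatorname*{Mean}_{z}\ \operatorname*{Lim}_n\ \big\langle\psi_{n,zg}\big|M_n\big(G(\cdot-\ell(z))\big)\big|\psi_{n,zg'}\big\rangle . \tag{12}
$$
The kernel $m_1$ is positive semidefinite and left invariant, so it is the Gram kernel of unit vectors $\Psi_g$. For $0\le G\le1$ we have $0\le m_G\le m_1$ as kernels. By the Riesz representation theorem, $m_G(g,g')=\langle\Psi_g|M(G)|\Psi_{g'}\rangle$ for a POVM $M$. Invariance of the mean gives Eq. (6). By Lemma 1(a) and uniform continuity of $G$, the error law $P$ of $M$ satisfies
$$
\int G\,dP\le\operatorname*{Lim}_n\ \sup_{\theta\in U_n}\mathbb E_\theta\,G\big(n(\hat\phi-\phi)\big)\quad\text{for every loss }G. \tag{13}
$$
The same construction works on any subgroup of $\mathcal N$.

Now let the protocols be parallel. Let $\omega_n^{(k)}$ be the $k$-probe marginal of the permutation-averaged input. The states $\operatorname{Lim}\omega_n^{(k)}$ are symmetric and consistent. By the quantum de Finetti theorem [17], they equal $\int\rho^{\otimes k}\mu(d\rho)$ for one measure $\mu$. By Eq. (10),
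$$
\langle\psi_{n,g}|\psi_{n,g'}\rangle=\sum_k\binom nk\Big(\frac{-1}n\Big)^k\operatorname{Tr}\omega_n^{(k)}Q_n^{\otimes k},\qquad Q_n\to Q(g^{-1}g').
$$
The terms are bounded by $\|Q_n\|^k/k!$, so $m_1$ is the kernel (5). Hence $P\in\mathcal P$, and $\liminf R_n(G)\ge\inf_{\mathcal P}\int G\,dP$.

For a sequence of covariant pairs $(\mu_j,M_j)$, take ultrafilter limits of the measures and of the matrix elements of $M_j(G)$. The same argument gives a covariant pair with the limiting error law. Thus $\mathcal P$ is closed, and hence compact.

### 3. Upper bound

Fix a covariant pair $(\mu,M)$ with error law $P$, a loss $G$, and $\zeta>0$. By Lemma 2 we may measure the environments, provided that we bound the risk for every $V\in\mathcal M$ whose parameter lies in $U_n$.

Run Lemma 3 on $\lceil\zeta n\rceil$ additional probes. From a fixed finite $1/n$-net of $\mathcal M$, choose $V_*$ minimizing $\|1-V_*^\dagger\hat V\|$. A global phase of $V$ affects neither $\phi$ nor the output state. After adjusting it, Eq. (11) shows that with probability at least $1-\zeta$,
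$$
V\in\mathcal B_n:=\{V'\in\mathcal M:\|1-V_*^\dagger V'\|\le R'/n\},
$$
where $R'$ does not depend on $n$. On this event the parameter of $V_*$ tends to $\theta_0$ uniformly.

Prepare the $n$ main probes, independently, in a purification of $\int\rho^{\otimes n}\mu(d\rho)$, and call their output $\psi_V$. Only its measurement will depend on $V_*$, so the whole protocol is parallel. For each $V_*$ take a nearly minimax measurement on $\mathcal B_n$. It suffices to bound its risk along an arbitrary sequence of centers $V_*$ whose parameters tend to $\theta_0$. After a known environment unitary we may assume $V_*\to V_0$.

For $V\in\mathcal B_n$, the points $g_n(V_*,V)$ are uniformly bounded. Let $g(V)$ be a nearest point of $\mathcal N$. By Lemma 1(a) and compactness, uniformly on $\mathcal B_n$,
$$
g_n(V_*,V)-g(V)\to0,\qquad n[\phi(V)-\phi(V_*)]-\ell(g(V))\to0 .
$$
Since $\langle\psi_V|\psi_{V'}\rangle=\int(\operatorname{Tr}\rho V^\dagger V')^n\mu(d\rho)$, Eq. (10) gives, uniformly and for every fixed $R'$,
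$$
\langle\psi_V|\psi_{V'}\rangle-\langle\Psi_{g(V)}|\Psi_{g(V')}\rangle\to0 . \tag{14}
$$

We pass from inner products to states as in Ref. [18]. Choose finitely many $g_j$ such that every $\Psi_{g(V)}$ is within $\zeta$ of some $\Psi_{g_j}$. By Lemma 1(b), choose isometries $V_{n,j}\in\mathcal M$ with $g_n(V_*,V_{n,j})\to g_j$. Let $A_n$ and $A$ be the operators with columns $\psi_{V_{n,j}}$ and $\Psi_{g_j}$, and write their polar decompositions as $O_n|A_n|$ and $O|A|$. Equation (14) gives $|A_n|\to|A|$. The contraction $\Gamma_n=OO_n^\dagger$ therefore satisfies $\Gamma_nA_n\to A$. A second use of Eq. (14) gives
$$
\sup_{V\in\mathcal B_n}\|\Gamma_n\psi_V-\Psi_{g(V)}\|\le2\zeta+o(1).
$$

Measure $\Gamma_n^\dagger M\Gamma_n$, assigning the remaining effect to $\infty$. For an outcome $x\in\mathbb R$ report $\hat\phi=\phi(V_*)+x/n$, and for $\infty$ report $\phi(V_*)+1$. By Eq. (6), the overall risk is at most $\int G\,dP+O(\zeta)+o(1)$.

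Counting the additional probes rescales the error by $1+\zeta+o(1)$, and $\sup_x|G((1+\zeta)x)-G(x)|\to0$ as $\zeta\to0$. We used only that $U_n$ shrinks to $\theta_0$, so the change of index is harmless. This proves Eq. (7).

### 4. Error bars and mean squared error

Lemma 3 with $m=n$, followed by the estimate $\phi(V_*)$, shows through Lemmas 1(a) and 2 that $n\delta_n(\epsilon)$ is bounded. Equation (13) then gives $w_\epsilon<\infty$. The minima defining $w_\epsilon$ and $v$ are attained by compactness and semicontinuity. Compactness also allows the increasing limit in $j$ to be exchanged with the minimum over $\mathcal P$, which proves the formula for $v$.

Suppose that $n\delta_n(\epsilon_n)<w<w'<w_\epsilon$ infinitely often. Apply Eq. (7) to a loss $0\le G\le1$ that vanishes on $[-w,w]$ and equals 1 outside $(-w',w')$. We obtain $P\in\mathcal P$ with $P([-w',w'])\ge1-\epsilon$, a contradiction.

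Conversely, let $P$ attain $w_\epsilon$. For a bounded interval $I$, the function $x\mapsto P(I-x)$ is the expectation of $M(I)$ in $\Psi_{(0,xH_\phi)}$. It is real analytic because $\operatorname{Tr}\rho H_\phi$ is bounded. Since $P(\mathbb R)>0$, it follows that $P$ charges every open interval. So for $w>w_\epsilon$ there is a loss $G\ge\mathbf 1_{|x|\ge w}$ with $\int G\,dP<\epsilon$. Equation (7) gives $n\delta_n(\epsilon_n)\le w$ for large $n$. ∎

## Appendix C: Proof of Theorem 2

### 1. Wave functions

Consider a family $\Psi_g$ with a continuous invariant kernel $\mathsf k(g)=\langle\Psi_e|\Psi_g\rangle$ and a covariant POVM. The group may be $\mathcal N$ or a closed subgroup containing the central elements $(0,xH_*)$. Suppose that $\mathsf k(0,xH_*)$ is the Fourier transform of a law on $I_\Delta=[-\Delta/2,\Delta/2]$. This holds for the kernel (5).

A covariant POVM dilates to a covariant projection-valued measure for a continuous unitary representation [19]. Apply the Stone–von Neumann theorem on the subspace where the outcome is finite. That subspace is $L^2(\mathbb R,dp)\otimes\mathcal K$, the measured observable is $i\partial_p$, and $(0,xH_*)$ acts as $e^{-ixp}$. The subgroup $\ker\ell$ commutes with both, so it acts on $\mathcal K$ alone. The component of $\Psi_e$ in this subspace is a $\mathcal K$-valued function $\Psi(p)$ supported on $I_\Delta$.

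Expand $\Psi$ in a basis of $\mathcal K$. The definition of $\Lambda$ and Wirtinger's inequality give
$$
P([-w,w])\le\Lambda(w\Delta/2),\qquad\int x^2\,dP\ge\pi^2/\Delta^2 . \tag{15}
$$
Both extremal eigenvalues are simple. Equality in either bound, with $w>0$, therefore forces $P(\{\infty\})=0$ and $\Psi(p)=f(p)\xi$, where $f$ is real and has support $I_\Delta$. In that case, for $S\in\mathcal S$,
$$
\mathsf k(L,S+xH_*)=\mathsf k(L,S)\,\chi(x),\qquad\chi(x)=\int f(p)^2e^{-ixp}dp. \tag{16}
$$

### 2. Parallel protocols

Suppose that $\Delta_2>0$, and take a maximizing pair $\rho_\pm$ for $\Delta_2$. On the segment between them, $p=\operatorname{Tr}\rho H_\phi$ runs through an interval of length $\Delta_2$. Let $\mu$ have density $f(p)^2$ on this segment, where $f$ is real.

The quantities $\operatorname{Tr}\rho S$ for $S\in\mathcal S$ are constant on the segment. So are the $\operatorname{Tr}\rho L^\dagger L'$, by polarization and Lemma 1(c). The kernel (5) is therefore that of $e^{-i\ell(g)p}f(p)$ tensored with a vector independent of $p$. Measuring $i\partial_p$ is covariant. The two extremal choices of $f$ give the upper bounds in (i). Together with Eq. (15), they prove the "if" part of (ii).

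For the "only if" part, an optimal pair $(\mu,M)$ exists by Theorem 1 and satisfies Eq. (16). Differentiate Eq. (16) at $(L,S)=0$, once in $S$ or twice in $L$. For every $A\in\mathcal S_2$ we obtain
$$
\int\operatorname{Tr}(\rho A)\,e^{-ix\operatorname{Tr}\rho H_*}\mu(d\rho)=c_A\,\chi(x)
$$
with a constant $c_A$. So the conditional mean of $\operatorname{Tr}\rho A$ given $p=\operatorname{Tr}\rho H_*$ is $c_A$.

Condition $\mu$ on $p$ lying within $s$ of either endpoint of $I_\Delta$. Both events have positive probability. As $s\to0$, the two conditional barycenters have limit points $\rho_\pm$ with $\operatorname{Tr}\rho_\pm H_*=\pm\Delta/2$ and $\rho_+-\rho_-\perp\mathcal S_2$. Hence $\Delta_2=\Delta$.

### 3. Adaptive protocols

Run a purified protocol once with an isometry $V$ and once with an arbitrary linear map $V'$. Only the channel uses change the inner product of the two states. Summing these changes gives
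$$
|1-\langle\psi_V|\psi_{V'}\rangle|\le n\,\|1-V^\dagger V'\|\max\{1,\|V'\|\}^n . \tag{17}
$$

Fix $L\in\mathcal L$, possibly zero, and consider the abelian subgroup of elements $g=(uL,H)$. Put
$$
\tilde V_{n,g}=e^{u(LV_0^\dagger-V_0L^\dagger)/\sqrt n}\,V_0\,e^{-iH/n}.
$$
Then $g_n(V_0,\tilde V_{n,g})\to g$. By Eqs. (10) and (17), using $\tilde V_{n,g}$ in place of $V_{n,g}$ does not change the kernel (12).

The map $\tilde V_{n,g}$ extends to complex $u$ and complexified $H$, and there
$$
\|\tilde V_{n,g}\|^n\le\exp\big(\|L\|^2(\operatorname{Im}u)^2+\|\operatorname{Im}H\|\big).
$$
Indeed, the squared norm of the product of its first two factors is $\cosh(2\|L\|\operatorname{Im}u/\sqrt n)$. The functions $g\mapsto\langle\psi_{n,z}|\psi_{n,z+g}\rangle$ are thus entire and obey this bound, uniformly in $n$ and real $z$. Cauchy's estimates show that their averaged limit $\mathsf k$ is entire and obeys it too.

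In particular $\mathsf k(0,xH_*)$ has exponential type at most $\Delta/2$, so it is the Fourier transform of a law on $I_\Delta$. Equation (15) therefore applies.

Choose a subsequence of protocols whose rescaled half-widths tend to $w^{\rm ad}_\epsilon$. Equation (13) gives $P([-w^{\rm ad}_\epsilon,w^{\rm ad}_\epsilon])\ge1-\epsilon$. Alternatively, choose $n_j\to\infty$ and protocols with $G_j$-risk at most $v^{\rm ad}+1/j$. Then $\int x^2dP\le v^{\rm ad}$. Equation (15) now gives the lower bounds in (i), and equality in either of them implies Eq. (16).

For (iii), take $L^\dagger L=S+bH_*$ with $S\in\mathcal S$ and $b\ne0$. For real $z$ and complex $g$,
$$
\tilde V_{n,z}^\dagger\tilde V_{n,z+g}=1-\tfrac1n\big(\tfrac12u^2L^\dagger L+iH\big)+o(1/n).
$$
By Eq. (17), $\mathsf k(uL,\tfrac i2u^2L^\dagger L)=1$ for every complex $u$. If Eq. (16) held, analytic continuation would give
$$
1=\mathsf k\big(uL,\tfrac i2u^2S\big)\,\chi\big(\tfrac i2bu^2\big).
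$$
Then $\chi$ would be an entire function of exponential type without zeros, and hence an exponential by Hadamard's theorem. This is impossible, since $\chi(x)\to0$ as $x\to\pm\infty$. ∎

The last step parallels the argument that a bounded stopping time independent of the stopped Brownian position is constant [20].

## Appendix D: Proof of Theorem 3 and details of the Ramsey example

Let $\gamma_p(y)$ be the density of $k$ independent centered normal variables with variances $a_j+b_jp$. These variances are positive inside $I_\Delta$, because $L_j^\dagger L_j\ge0$ and $\pm\Delta/2$ are eigenvalues of $H_*$.

*Lower bound.* Take a covariant pair with finite second moment. In the notation of Appendix C, $\Psi\in H^1(\mathbb R;\mathcal K)$ and $\int x^2dP=\int\|\Psi'\|^2dp$. Also $f=\|\Psi\|$ belongs to $H^1_0(I_\Delta)$ and is normalized.

The elements $(\sum_ju_jL_j,0)$ form an abelian subgroup of $\ker\ell$, with commuting generators on $\mathcal K$. Evaluate Eq. (5) at $(\sum_ju_jL_j,xH_*)$ and use uniqueness of Fourier transforms. It follows that these generators have the joint law $\gamma_p$ in the state $\Psi(p)/f(p)$. By the Cauchy–Schwarz inequality,
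$$
|\langle\Psi(p)|\Psi(p+s)\rangle|\le f(p)f(p+s)\int\sqrt{\gamma_p\gamma_{p+s}}\,dy .
$$
The Gaussian integral equals $1-\frac12W(p)s^2+o(s^2)$. Expanding $\|\Psi(p+s)-\Psi(p)\|^2$ gives $\|\Psi'\|^2\ge f'^2+Wf^2$ almost everywhere.

*Upper bound.* Let $\rho_p$ be the segment between $\rho_\pm$, parametrized by $p=\operatorname{Tr}\rho_pH_*$, and give it the density $f(p)^2$. For $g=(\sum_ju_jL_j+L',\,S+xH_*)$ consider
$$
e^{-ixp-iu\cdot y}f(p)\sqrt{\gamma_p(y)}\ \otimes\ e^{-i\operatorname{Tr}\rho_0S}\,|L'\sqrt{\rho_0}\rangle .
$$
By the hypotheses and Lemma 1(c), these vectors have the inner products (5). The measurement of $i\partial_p$ is covariant, and its second moment is
$$
\iint\big(\partial_p(f\sqrt{\gamma_p})\big)^2dy\,dp=\int(f'^2+Wf^2)\,dp .\qquad∎
$$

*The Ramsey example.* Assumption A1 is clear. The Bloch matrix at $\theta_0$ is $\operatorname{diag}(1,1-2q,1-2q)$. Up to sign, its $xz$ and $zx$ entries vary as $\eta_1+(1-2q)\eta_2$ and $(1-2q)\eta_1+\eta_2$. Its $xy$ entry detects $\phi$ and its diagonal detects $q$, so A2 holds. The space $\mathcal S(\theta)$ is unitarily conjugate to $\mathcal S=\operatorname{span}\{1,\sigma_x,\sigma_y\}$, and $H_\phi=H_*=\sigma_z/2$. This gives A3, A4 and $\Delta=1$.

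Let $V_\perp=-\sqrt q\;1\otimes|0\rangle+\sqrt{1-q}\;\sigma_x\otimes|1\rangle$, an isometry with $V_0^\dagger V_\perp=0$. Up to nonzero real factors,
$$
\begin{aligned}
\partial_qV_0&\propto V_\perp,& i\big(1\otimes(\sigma_z-1+2q)\big)V_0&\propto iV_\perp,\\
i(1\otimes\sigma_y)V_0&\propto V_\perp\sigma_x,& \big(\partial_{\eta_2}-(1-2q)\partial_{\eta_1}\big)V_0&\propto iV_\perp\sigma_y .
\end{aligned}
$$
These four matrices span $\mathcal L$, since $\dim\mathcal M-\dim\mathcal F=8-4$.

Take $L_{1,2}=V_\perp(\sigma_x\pm i\sigma_y)/2$ and $\mathcal L'=\mathbb CV_\perp$, and let $\rho_\pm$ be the eigenstates of $\sigma_z$. Then $L_{1,2}^\dagger L_{1,2}=\frac12\mp H_*$ and $L_1^\dagger L_2=0$, and the hypotheses of Theorems 3 and 2(iii) hold. The potential is at least 1, which gives $v\ge\pi^2+1$. The trial function $[p(1-p)]^{5/4}$ has Rayleigh quotient 12.

## Appendix E: Proof of Theorem 4

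For $L=|2\rangle\langle1|$ we have $L^\dagger L=\frac12+H_*$. Theorem 2(iii) gives $v^{\rm ad}>\pi^2$. After a shift of $p$, the operator (8) is $-d^2/dp^2+1/(8p^2)$ on $(0,1)$. Its ground state is $f(p)\propto\sqrt p\,J_\alpha(j_{\alpha,1}p)$ with $\alpha^2-\frac14=\frac18$, so $v=j_{\alpha,1}^2$. It remains to construct a better adaptive protocol.

*A stopped walk.* With $|\pm\rangle=(|1\rangle\pm i|2\rangle)/\sqrt2$,
$$
V_\theta|1\rangle=e^{-i\phi}\big(e^{-i\eta}|+\rangle+e^{i\eta}|-\rangle\big)/\sqrt2 .
$$
Feed in $|1\rangle$ repeatedly, and regard the outputs $\pm$ as the steps of a walk, without measuring them. When the walk is at $Y$ after $J<n$ steps, stop it coherently with probability $\min\{1,\lambda(J/n,Y/\sqrt n)/n\}$. After stopping, feed in $|0\rangle$.

The final state is a sum of orthonormal histories that do not depend on $\theta$, with amplitudes $\sqrt{\text{probability}}\;e^{-iJ\phi-iY\eta}$. Its inner products are therefore given by the characteristic function of the final $(J,Y)$.

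Suppose that $\lambda\ge0$ is continuous, and bounded on $[0,p_1]\times\mathbb R$ for each $p_1<1$. Suppose also that Brownian motion killed at rate $\lambda$ dies before time 1, with joint density $\omega(p,y)$ of time and place. By Donsker's theorem, the law of $(J/n,Y/\sqrt n)$ converges to $\omega$. Thus Eq. (14) holds with
$$
\Psi_g=e^{-ih-ixp-iuy}\sqrt{\omega(p,y)},\qquad g=(uL,\,h+xH_\phi).
$$
The argument of Appendix B3 uses only Eq. (14) and covariance, and Lemma 2 is not needed because $r=1$. Measuring $i\partial_p$ gives
$$
\lim_j\limsup_nR^{\rm ad}_n(G_j)\le\mathcal E(\omega):=\iint(\partial_p\sqrt\omega)^2\,dy\,dp .
$$

*A better stopping rule.* Let $\gamma_p$ be the normal density of variance $p$, and let $\mathcal D=\partial_p-\frac12\partial_y^2$. Put
$$
\omega_0=f(p)^2\gamma_p(y),\qquad\Sigma_0=\gamma_p(y)\int_p^1f^2 .
$$
Then $\omega_0=-\mathcal D\Sigma_0$ and $\mathcal E(\omega_0)=v$.

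For $\sigma\in C_c^\infty((0,1)\times\mathbb R)$ set $\Sigma_t=\Sigma_0+t\sigma$ and $\omega_t=-\mathcal D\Sigma_t$. Both are positive on $(0,1)\times\mathbb R$ for small $|t|$, and $\omega_t$ has total mass one. The rate $\lambda=\omega_t/\Sigma_t$ has the required continuity and bounds, and $\mathcal D\Sigma_t=-\lambda\Sigma_t$. By the Feynman–Kac formula, $\Sigma_t$ is the survival density of Brownian motion killed at this rate, and $\omega_t$ is its killing density.

Let $\Phi=\partial_p^2\sqrt{\omega_0}/\sqrt{\omega_0}$. Integration by parts gives
$$
\frac{d}{dt}\mathcal E(\omega_t)\Big|_{t=0}=-\iint\sigma\,\big(\partial_p+\tfrac12\partial_y^2\big)\Phi\;dy\,dp .
$$
The function $\Phi$ is a polynomial in $y$ with leading term $y^4/(16p^4)$. Hence $(\partial_p+\frac12\partial_y^2)\Phi$ has leading term $-y^4/(4p^5)$ and is not identically zero. For a suitable $\sigma$ and a small $t$ of suitable sign, $\mathcal E(\omega_t)<v$. ∎
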